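# Energy Discrepancy and Maximum Likelihood on Discrete Spaces via a First-Derivative Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy discrepancy is a loss for energy-based models that needs no samples from the model. Schröder, Ou, Li and Duncan (2024) showed that, for a heat-equation perturbation on $S$ states, it approaches the maximum likelihood loss exponentially fast, with the spectral gap as rate and prefactor $\sqrt S$. Their proof imports a strong data processing inequality and a total variation mixing bound. We give a self-contained proof that replaces both by one directional derivative and one application of the Cauchy–Schwarz inequality. It yields the prefactor $\sqrt{S/2}$. We also show that symmetry of the rate matrix, which the original proof uses implicitly, cannot simply be dropped, and we give a bound that holds without it.

## 1 Introduction

An energy-based model specifies a distribution only up to normalisation, which makes its likelihood hard to optimise. Energy discrepancy (Schröder et al., 2023) avoids this obstacle by comparing data with randomly perturbed data in such a way that the normalising constant cancels. It is natural to ask how far the resulting loss is from the negative log-likelihood.

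Theorem 1 of Schröder et al. (2024) answers this question on finite spaces. Its proof identifies the difference between the two losses, up to a constant, with a Kullback–Leibler (KL) divergence between perturbed distributions. It bounds this divergence using the Dobrushin coefficient of the perturbation (Cohen et al., 1993; Raginsky, 2016). It then bounds that coefficient by the total variation distance to equilibrium, and that distance using the spectral gap (Diaconis and Stroock, 1991). The main difficulty lies inside the first cited result.

This note makes two contributions. 1) We prove the theorem directly from the spectral gap, with a slightly better constant. The tools are the first-derivative test at a minimum, the Cauchy–Schwarz inequality, the diagonalisation of a symmetric matrix and the non-negativity of KL. We use no data processing inequality, joint convexity, integral representation or total variation estimate. 2) We clarify the symmetry assumption behind the theorem by an extension and a counterexample.

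## 2 Preliminaries

Let $\mathcal X=\{1,\dots,S\}$ with $S\ge2$. We treat functions on $\mathcal X$ as column vectors, with Euclidean inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, standard basis $(e_x)$ and all-ones vector $\mathbf 1$. Quotients, logarithms and inequalities of vectors are taken entrywise. For probability vectors, $\mathrm{KL}(p\,\|\,r)=\langle p,\log(p/r)\rangle\ge0$.

An energy $U_\theta:\mathcal X\to\mathbb R$ defines the model $p_\theta=e^{-U_\theta}/Z_\theta$, where $Z_\theta=\sum_x e^{-U_\theta(x)}$. Its maximum likelihood loss is
$$
\mathcal L_{\mathrm{MLE}}(\theta)=-\langle p_{\mathrm{data}},\log p_\theta\rangle .
$$

The perturbation is generated by a rate matrix $R$ with uniform stationary distribution. Thus $R$ has non-negative off-diagonal entries, and its rows and columns sum to zero. For $t\ge0$ the matrix $Q_t=\exp(tR)$ is doubly stochastic, and we set $q_t(y|x)=(Q_t)_{yx}$.

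**Definition 1** (Energy discrepancy; Schröder et al., 2023). For a positive probability vector $p_{\mathrm{data}}$ and an energy $U$, the contrastive potential and the energy discrepancy are
$$
U_{q_t}=-\log\big(Q_te^{-U}\big),\qquad
\mathrm{ED}_{q_t}(p_{\mathrm{data}},U)=\langle p_{\mathrm{data}},U\rangle-\langle Q_tp_{\mathrm{data}},U_{q_t}\rangle .
$$

## 3 The Maximum Likelihood Limit of Energy Discrepancy

We first take $R$ to be symmetric, which for a uniform stationary distribution is the same as reversible. This is the setting of Schröder et al. (2024). Their statement does not spell the assumption out, but their uniform, cyclical and ordinal graph Laplacians are symmetric, and the mixing bound they invoke is a result about reversible chains. Section 3.2 shows that the statement is false if the assumption is omitted.

**Theorem 1.** *Let $R$ be a symmetric rate matrix with eigenvalues $0=\lambda_1(R)\ge\lambda_2(R)\ge\dots\ge\lambda_S(R)$. Put $z_t=\langle Q_tp_{\mathrm{data}},\log Q_tp_{\mathrm{data}}\rangle$, which does not depend on $\theta$. For all $t\ge0$ and all $\theta$,*
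$$
\big|\mathrm{ED}_{q_t}(p_{\mathrm{data}},U_\theta)-\mathcal L_{\mathrm{MLE}}(\theta)-z_t\big|
\le\sqrt{S/2}\;e^{-|\lambda_2(R)|t}\,\mathrm{KL}(p_{\mathrm{data}}\,\|\,p_\theta).\tag{1}
$$

This contains Theorem 1 of Schröder et al. (2024), which has $\sqrt S$ in place of $\sqrt{S/2}$. Both sides of (1) are continuous in $p_{\mathrm{data}}$, with $0\log0=0$, so the bound extends to data distributions with zero entries. Appendix A.1 contains the complete proof.

### 3.1 Moving Mass Between Two States

Write $p=p_{\mathrm{data}}$. The left-hand side of (1) equals $\mathrm{KL}(Q_tp\,\|\,Q_tp_\theta)$. We treat the model as a variable $r$ and show that, for every $c$ above the constant in (1), the function
$$
F(r)=c\,\mathrm{KL}(p\,\|\,r)-\mathrm{KL}(Q_tp\,\|\,Q_tr)
$$
is smallest at $r=p$, where it vanishes.

The reason is that any other model can be improved. Move a little mass from the state where $p/r$ is smallest to the state where it is largest. The divergence $\mathrm{KL}(p\,\|\,r)$ then falls at speed $\max(p/r)-\min(p/r)$. The perturbed divergence changes at less than $c$ times that speed, because $Q_t$ damps the displacement and cannot widen the range of the likelihood ratio. Hence $F$ decreases.

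### 3.2 Non-Symmetric Rate Matrices

Symmetry enters the proof only through the decay of $\|Q_tv\|$ for $v\perp\mathbf 1$. In general this decay can be bounded using the symmetric part of $R$, a standard device for non-reversible chains (Fill, 1991).

**Proposition 1.** *Consider rate matrices with uniform stationary distribution that need not be symmetric.*

*(i) The bound (1) holds with $\lambda_2\big((R+R^{\mathsf T})/2\big)$ in place of $\lambda_2(R)$.*

*(ii) There exist such a matrix $R$ with eigenvalues $0,-1,\dots,-1$, a time $t$, a positive $p_{\mathrm{data}}$ and a family of two energies for which (1) fails for every choice of $z_t$, even with the prefactor $\sqrt S$.*

We prove this in Appendix A.2. It plays no part in the proof of Theorem 1.

## 4 Related Work

**Energy discrepancy.** The expression of energy discrepancy through KL divergences, equation (2) below, is known. It underlies the KL contractions of Lyu (2011) and is used by Schröder et al. (2023, 2024). Our proof shares this first step with theirs and replaces everything after it.

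**Strong data processing inequalities.** Cohen et al. (1993) proved that a stochastic matrix contracts KL by at least its Dobrushin coefficient. The proof in Raginsky (2016, Theorem 3.1) writes the divergence as an integral of statistical informations and applies a contraction lemma for signed measures to each of them. Boyen and Koller (1998) construct a splitting of the matrix that depends on the two inputs, factor it through an erasure step and apply ordinary data processing. Other routes reduce the problem to the $\chi^2$-divergence (Ahlswede and Gács, 1976; Choi et al., 1994), or to two-point inputs by joint convexity and extreme points (Ordentlich and Polyanskiy, 2020). The reduced problem must then still be estimated. Our proof needs none of these representations or reductions. The factor $1/\sqrt2$ is incidental, since a direct estimate of the Dobrushin coefficient also gives it.

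**Arguments at an extremiser.** Studying an optimiser is a classical technique for entropy inequalities (see, e.g., Bobkov and Tetali, 2006). The closest argument to ours is that of Caputo, Münch and Salez (2024), which builds on Münch (2023) and is extended by Caputo and Salez (2024). They fix the stationary distribution as second argument and maximise a ratio of divergences over the first. They then compare Lipschitz constants on the two sides of a non-linear optimality equation. The idea of comparing oscillations at an extremiser should be credited to that line of work.

The proof of Caputo, Münch and Salez needs a second-order analysis where the ratio becomes $0/0$, a treatment of maximisers with zero entries, and an approximation by positive matrices. We instead minimise a difference over the *second* argument. The derivative is then linear in the likelihood ratios, there is no singular point, and the descent direction is always admissible. All three additional steps disappear. To our knowledge this variant has not appeared before.

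## 5 Conclusion and Limitations

The exponential convergence of discrete energy discrepancy to the maximum likelihood loss follows from a first-derivative test along a direction involving only two states.

**Limitations:** The contribution is a simpler proof, and we do not claim that the exponent in (1) is optimal. The argument uses compactness and is written for finite spaces. Like the original theorem, it concerns the exact loss and does not address the error of Monte Carlo estimates of that loss.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

**Theorem 1** (restated). *For a symmetric rate matrix $R$, all $t\ge0$ and all $\theta$,*
$$
\big|\mathrm{ED}_{q_t}(p_{\mathrm{data}},U_\theta)-\mathcal L_{\mathrm{MLE}}(\theta)-z_t\big|
\le\sqrt{S/2}\;e^{-|\lambda_2(R)|t}\,\mathrm{KL}(p_{\mathrm{data}}\,\|\,p_\theta).
$$

*Proof.* Write $p=p_{\mathrm{data}}$, $Q=Q_t$ and $\varepsilon=e^{-|\lambda_2(R)|t}$. Substitute $e^{-U_\theta}=Z_\theta p_\theta$ in Definition 1. The two terms $\log Z_\theta$ cancel, leaving
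$$
\mathcal L_{\mathrm{MLE}}(\theta)+z_t-\mathrm{ED}_{q_t}(p,U_\theta)
=z_t-\langle Qp,\log Qp_\theta\rangle
=\mathrm{KL}(Qp\,\|\,Qp_\theta)\ge0.\tag{2}
$$
It therefore suffices to show, for each $c>\sqrt{S/2}\,\varepsilon$, that
$$
F(r)=c\,\mathrm{KL}(p\,\|\,r)-\mathrm{KL}(Qp\,\|\,Qr)
$$
is non-negative at $r=p_\theta$.

Choose $\delta>0$ below all entries of $p$ and $p_\theta$. The probability vectors with all entries at least $\delta$ form a compact set on which $F$ is smooth. Let $r$ minimise $F$ on this set. We claim that $r=p$, which gives $F(p_\theta)\ge F(p)=0$.

Suppose $r\ne p$. Then $p/r$ has a maximum $M>1$ at some state $a$ and a minimum $m<1$ at some state $b$. Put $v=e_a-e_b$. Since $r(b)>p(b)>\delta$, the vector $r+sv$ stays in the set for small $s>0$. Minimality gives
$$
0\le\frac{\mathrm d}{\mathrm ds}F(r+sv)\Big|_{s=0}=-c\,(M-m)+\langle Qv,h\rangle,
\qquad\text{where } h=\frac{Qp}{Qr}.\tag{3}
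$$
Applying $Q$ to $mr\le p\le Mr$ shows that every entry of $h$ lies in $[m,M]$. The symmetric matrix $Q$ preserves $\mathbf 1^\perp$, where its eigenvalues are $e^{t\lambda_k(R)}\in(0,\varepsilon]$ for $k\ge2$. Hence $Qv\perp\mathbf 1$ and $\|Qv\|\le\varepsilon\|v\|=\sqrt2\,\varepsilon$. By Cauchy–Schwarz,
$$
\langle Qv,h\rangle=\Big\langle Qv,\;h-\frac{M+m}{2}\mathbf 1\Big\rangle
\le\sqrt2\,\varepsilon\cdot\sqrt S\,\frac{M-m}{2}<c\,(M-m),
$$
which contradicts (3). ∎

### A.2 Proof of Proposition 1

*Proof of (i).* The matrix $\bar R=(R+R^{\mathsf T})/2$ is a symmetric rate matrix. Put $\gamma=|\lambda_2(\bar R)|$. If $v\perp\mathbf 1$, then $w_t=Q_tv\perp\mathbf 1$ because the columns of $Q_t$ sum to one. Therefore
$$
\frac{\mathrm d}{\mathrm dt}\|w_t\|^2=2\langle w_t,\bar Rw_t\rangle\le-2\gamma\|w_t\|^2,
$$
so $\|Q_tv\|\le e^{-\gamma t}\|v\|$. Appendix A.1 used symmetry only for this estimate, so it applies with $\varepsilon=e^{-\gamma t}$. ∎

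*Proof of (ii).* We use the shift register, or de Bruijn, chain, a standard example in which eigenvalues fail to describe mixing. Its states are the words in $\{0,1\}^n$, so $S=2^n$. One step deletes the first bit and appends a fair random bit. The transition matrix $P$ is doubly stochastic and $P^n=\mathbf 1\mathbf 1^{\mathsf T}/S$, so its eigenvalues are $1,0,\dots,0$. Thus $R=P-I$ has uniform stationary distribution $u$ and eigenvalues $0,-1,\dots,-1$.

Start the continuous-time chain from a point mass $p$. Its state at time $t$ is a function of the word $W$ of all bits appended so far, whose length $|W|$ is Poisson with mean $t$. The weights $2^{-2|w|-1}$ sum to one over all finite binary words $w$. Non-negativity of KL relative to these weights bounds the Shannon entropy:
$$
H(Q_tp)\le H(W)\le\mathbb E\big[2|W|+1\big]\log2=(2t+1)\log2 .
$$
Take $n=100$ and $t=40$. Then
$$
\mathrm{KL}(Q_tp\,\|\,Q_tu)=n\log2-H(Q_tp)\ge19\log2 .
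$$
On the other hand, $\sqrt S\,e^{-t}=2^{50}e^{-40}<e^{-5}<1/100$ and $\mathrm{KL}(p\,\|\,u)=100\log2$. Hence
$$
\mathrm{KL}(Q_tp\,\|\,Q_tu)>\sqrt S\,e^{-t}\,\mathrm{KL}(p\,\|\,u).\tag{4}
$$
By continuity, (4) remains true when $p$ is replaced by a nearby positive distribution $p_{\mathrm{data}}$.

Consider the two energies $-\log p_{\mathrm{data}}$ and $0$. The identity (2) does not require symmetry. For the first energy the right-hand side of the claimed bound vanishes, which forces $z_t$ to take the value used in (2). For the second energy the model is $u$, and the claimed bound contradicts (4). ∎
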